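# On randomly $H$-colouring a graph of large degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $H$ be a connected graph, possibly with loops, with positive rational vertex weights $w$. We study weighted $H$-colourings of graphs of large minimum degree in which the ratio of the degrees across every edge lies in a fixed interval $I$. The maximum degree is not bounded, and no expansion is assumed. The problem is governed by the bicliques $(A,B)$ of $H$ which maximise $w(A)w(B)^s$.

If the maximiser is unique for every $s\in I$, sampling and approximate counting take polynomial time, and a Markov chain making small changes converges rapidly from typical starting colourings. If it is not, there are graphs in the class on which no such chain exists. If $w(A)$ jumps at an interior point of $I$, sampling is #BIS-hard. For regular graphs, when $H$ has only one heaviest biclique up to reversal, we obtain a dichotomy between polynomial time and NP-hardness.

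## 1 Introduction

Let $H$ be a connected graph with vertex set $W$, at least one edge, and possibly loops. Put $h=|W|$ and fix positive rational weights $w(x)$, $x\in W$. An *$H$-colouring* of a simple graph $G=(V,E)$, with $n=|V|$, is a map $c:V\to W$ which sends edges to edges. Its weight is $w(c)=\prod_v w(c(v))$. We write $\Omega$ for the set of $H$-colourings, $Z$ for their total weight, and $\mu(c)=w(c)/Z$.

A *sampler* produces a colouring whose law is within variation distance $\epsilon$ of $\mu$, in time polynomial in $n$ and $1/\epsilon$. An FPTAS approximates $Z$ to relative error $\epsilon$ deterministically in such time, and an FPRAS does so using randomness.

A Markov chain on $\Omega$ is *$d$-cautious* if each step recolours at most $d$ vertices. Cooper, Dyer and Frieze [5] considered unit weights and any $H$ which has a loop or is bipartite, other than the fully looped complete graphs and the complete bipartite graphs. They showed that, for some $\xi>0$ and all large $r$, there are $r$-regular graphs on which ergodic $\xi n$-cautious chains with uniform steady state mix exponentially slowly. They also proved rapid mixing for looped trees, with weights which become more extreme as the degree grows. Dyer, Jerrum and Vigoda [7] extended the latter result to the dismantlable graphs of Brightwell and Winkler [1].

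On unrestricted inputs, slow mixing is accompanied by hardness. For every non-trivial connected $H$, sampling [12] and approximate counting [9] are as hard as #BIS, the problem of approximately counting independent sets in bipartite graphs [6]. These reductions make free use of unequal degrees. So we ask whether the problem is really hard on the *regular* graphs of [5] and, if it is not, how much irregularity makes it so.

If $H$ is bipartite, with parts $W_1,W_2$, we assume that $G$ comes with parts $V_1,V_2$, and restrict $\Omega$ to colourings with $c(V_i)\subseteq W_i$. Otherwise we put $W_1=W_2=W$ and $V_1=V_2=V$. A *biclique* is a pair of non-empty sets $A\subseteq W_1$, $B\subseteq W_2$ with all of $A$ adjacent to all of $B$. Write $w(A)=\sum_{x\in A}w(x)$ and, for $s>0$, let
$$M(s)=\{\text{bicliques }(A,B)\text{ which maximise }w(A)\,w(B)^s\}.$$
Members of $M(s)$ are maximal under inclusion, so either side determines the other. Call $s$ *critical* if $|M(s)|\ge2$, and a *breakpoint* if two members of $M(s)$ have different values of $w(A)$. There are finitely many breakpoints. If distinct maximal bicliques have distinct pairs $(w(A),w(B))$, there are no other critical values.

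Let $I\subset(0,\infty)$ be a closed interval with rational endpoints, possibly a single point. If $H$ is not bipartite, we take $I$ of the form $[1/\kappa,\kappa]$. Let $d_v$ denote the degree of $v$. Define $\mathcal G(I,r)$ to be the class of graphs of minimum degree at least $r$ such that $d_u/d_v\in I$ for every edge $uv$ with $u\in V_1$, $v\in V_2$.

**Theorem 1**

(a) *If $I$ contains no critical value, there is an $r_0=r_0(H,w,I)$ such that $\mathcal G(I,r_0)$ admits a sampler and an FPTAS.*

(b) *If the interior of $I$ contains a breakpoint then, for any $r$, a sampler for $\mathcal G(I,r)$ would give an FPRAS for #BIS.*

(c) *Suppose $H$ is not bipartite and $M(1)=\{(A,B),(B,A)\}$ with $A\ne B$. Then, for any $r$, the class of regular graphs of degree at least $r$ admits neither a sampler nor an FPRAS, unless NP = RP.*

The exponent of the running time in (a) does not depend on the degrees. The graphs constructed for (b) and (c) have degrees growing with $n$. Taking $I=\{1\}$ gives the following dichotomy.

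**Corollary 2** *Suppose that, up to reversal, just one biclique $(A,B)$ maximises $w(A)w(B)$. Consider all regular graphs of degree at least a sufficiently large constant. If $H$ is bipartite or $A=B$, there is a sampler and an FPTAS. Otherwise sampling and approximate counting are NP-hard.*

The hypothesis excludes only weights lying on finitely many quadric hypersurfaces.

As a first example, let $H$ be a triangle with a pendant edge, with all vertices looped and unit weights. The slow mixing theorem of [5] applies to this $H$. The maximal bicliques have values $3^{1+s}$, $2^{1+s}$, $4^s$ and $4$. So, if adjacent degrees are large and differ by a factor at most $\kappa$, uniform sampling takes polynomial time for
$$\kappa<\frac{\ln3}{\ln(4/3)}=3.818\ldots,$$
and is #BIS-hard for all larger $\kappa$.

As a second example, take the looped trees of [5], in which a colour at depth $j$ has weight $\lambda^j$, and fix any rational $\lambda\in(0,1)$. On regular graphs of large degree, a path rooted at one end is tractable. A star with at least three leaves, rooted at its centre, is NP-hard.

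The role of heaviest bicliques is familiar from the entropy method of Kahn [16] and Galvin and Tetali [11]. Engbers and Galvin [8] showed that they govern the colour frequencies on regular bipartite graphs. Algorithms which treat departures from a biclique as *polymers* have been developed for lattices [13] and bipartite expanders [14, 10], and have been combined with graph containers for independent sets [15]. The closest algorithm without an expansion hypothesis is that of Cannon and Perkins [3]. It treats bipartite independent sets, and requires an imbalance in degrees or weights which grows with the degree. Theorem 1 covers general $H$ with fixed weights, allows $G$ to be non-bipartite, and locates the degree ratios at which hardness sets in.

We prove the hardness results in section 2. In section 3 we show that, under the hypothesis of (a), departures from the heaviest biclique form small, rare clusters. Section 4 gives the algorithms. There we also show that cautious chains can converge rapidly from typical starting colourings, throughout $\mathcal G(I,r)$ for large $r$, if and only if $I$ contains no critical value. Constants depend only on $H$, $w$ and $I$.

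## 2 Proof of Theorem 1(b) and (c)

Both reductions start from a graph $T$, whose vertices we call *nodes*. We obtain $G$ by replacing node $i$ with an independent set of $n_i$ vertices, and each edge with a complete bipartite graph.

A *profile* assigns to each node a non-empty set $L_i$ of colours, from the appropriate side of $H$, so that all of $L_i$ is adjacent to all of $L_j$ whenever $ij$ is an edge. Each colouring of $G$ has a profile, which records the colours it uses at each node. There are at most $2^{h|T|}$ profiles. Put $\tau=\min_x w(x)/w(W)$. A union bound over omitted colours shows that the colourings with profile $L$ have total weight
$$(1-\theta_L)\prod_i w(L_i)^{n_i},\qquad 0\le\theta_L\le h|T|e^{-\tau\min_i n_i}.\tag{1}$$

### Regular graphs

We prove (c) by encoding a maximum cut in the phases of gadgets, a strategy used by Sly [21] for independent sets.

Scale $w$ so that $w(A)w(B)=1$. The *cost* of an edge $ij$ in a profile is $-\ln(w(L_i)w(L_j))$. It is zero if $\{L_i,L_j\}=\{A,B\}$, and otherwise is at least a constant $g_0>0$. The cost of a profile is the sum over its edges. If $T$ is 4-regular and every $n_i=a$, then $G$ is $4a$-regular and the product in (1) equals $e^{-a\cdot\mathrm{cost}/4}$.

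A square grid has two profiles of zero cost. The one of sign $+$ gives $A$ to even nodes and $B$ to odd nodes, and the one of sign $-$ does the reverse. Take two copies of $\mathbb Z^2$. Let $p=(0,0)$, $q=(1,0)$ in the first, and let $p',q'$ be the same nodes in the second. A *switch* replaces the edges $pq,p'q'$ by $pp',qq'$. Grids of opposite signs can be switched at no cost.

Let $J$ be the least cost of a profile on the switched graph which has sign $+$ in both copies outside a finite set. Such profiles exist. Indeed, since $H$ is connected and not bipartite, it has a walk $x_0,\dots,x_{2j}$ from $B$ to $A$. Leave the second copy at sign $+$. In the first, give the nodes at $\ell_1$-distance $0,1,2,\dots$ from $p$ the sets
$$B,\ A,\ \{x_0\},\dots,\{x_{2j}\},\ B,\ A,\ B,\ \dots.$$
The minimum is attained, since only finitely many costs lie below any bound. Also $J>0$, since in a profile of zero cost the sets alternate along every edge, including $pp'$. By reflection, two $-$ signs give the same minimum.

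Now let $Q$ be a graph with $m$ edges, and let $u$ be the least number of edges left uncut by a bipartition of $Q$. Put $k=\lceil(m+1)J/g_0\rceil$. Choose an integer $R=O(m)$, with $R\ge k+3$, so large that the minimising profiles above differ from their signs only within distance $R$ of the switch. Form $T$ by taking a square torus of side $10mR$ for each vertex of $Q$. For the $i$th edge of $Q$, switch the corresponding tori at $p=(10iR,0)$. Then $T$ is 4-regular and has a profile of cost $Ju$.

Consider any profile of cost less than $J(u+1)$. At most $k$ edges have positive cost. Call a row or column of a torus *clean* if it has lost no edge and all its edges have zero cost. Every clean row meets every clean column, so all clean lines of a torus agree with one sign.

Apart from row 0, at most $k$ rows and $k$ columns are not clean. Thus each end of a switch is enclosed by a rectangle of clean lines, each within distance $k+2$ of it. The rectangles of different switches are disjoint. If a switch joins tori of the same sign, the contents of its two rectangles extend at no further cost to a profile of the kind defining $J$. They therefore cost at least $J$. Hence the profile costs at least $Ju$, and its signs give a maximum cut of $Q$.

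Take $a\ge r$ to be a large constant multiple of $|T|$, so that $\theta_L\le\frac12$ and $e^{aJ/4}\ge100\cdot2^{h|T|}$. Then
$$\tfrac12e^{-aJu/4}\le Z\le2^{h|T|}e^{-aJu/4},$$
so an approximation to $Z$ within a factor 2 determines $u$. Moreover, a colouring drawn from $\mu$ has cost less than $J(u+1)$ with probability at least $0.98$, and it then reveals a maximum cut. This proves (c). □

### A breakpoint inside $I$

Let $s$ be the breakpoint, $\Sigma=M(s)$ and $q=|\Sigma|$. Let $Q$ be a bipartite graph with parts $Q_1,Q_2$, with $k$ edges and no isolated vertices. We will sample its independent sets almost uniformly. This gives an FPRAS for #BIS by the usual self-reduction [17].

We encode independent sets as minimum cuts in a network. There may be many members of $\Sigma$, and the cheapest passage between two of them may go through others. We therefore nest the network inside itself, and inspect the sample to find a copy in which the encoding has worked. Letting the sample choose between reductions is an idea of Goldberg, Kelk and Paterson [12]. Balancing bicliques by Dirichlet approximation appears in [9].

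Scale $w$ so that $w(A)w(B)^s=1$ on $\Sigma$, and let $g(A,B)=-\ln(w(A)w(B)^s)\ge0$. The graph $T$ will be bipartite, with a positive integer multiplicity $t_e$ on each edge. Put $n_i=a\sum_{e\ni i}t_e$ on side 1 and $n_i=b\sum_{e\ni i}t_e$ on side 2. If $b=sa$, the product in (1) is $e^{-a\cdot\mathrm{cost}}$, where now
$$\mathrm{cost}=\sum_{e=ij}t_e\,g(L_i,L_j)\qquad(i\text{ on side }1).$$

**The construction.** Fix a small constant $\eta$ with $1/\eta$ an integer, and let $t_0=6/\eta$. The integer $R>t_0$ will be chosen below.

- A *block* is an edge of multiplicity at least $t_0$. A *hub* is a block of multiplicity $R$.
- A *link* is a path of three edges of multiplicity 1, from the side 2 end of one block to the side 1 end of another.
- A *wire* runs from one hub to another through a sequence of linked blocks. Their multiplicities fall in unit steps from $R-1$ to $t_0$, stay at $t_0$ for $h+2$ blocks, and rise in unit steps to $R-1$.

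Define networks $\mathcal N_j$, each with a first and a second terminal hub. The network $\mathcal N_0$ consists of $q$ wires in series. The network $\mathcal N_{j+1}$ has its two terminals and a hub for each vertex of $Q$. For each edge $uv$ of $Q$, with $u\in Q_1$, it has a *strand* of three copies of $\mathcal N_j$. These run from the first terminal to $u$, from $u$ to $v$, and from $v$ to the second terminal. Let $T=\mathcal N_{q^2}$, which has $\nu=q(3k)^{q^2}$ wires.

We bias the two terminals of $T$. Add $\eta Rb$ vertices at the side 2 end of the first, and $\eta Ra$ vertices at the side 1 end of the second. Up to additive constants, which we choose to make the minima zero, the costs of these two hubs become
$$R\,\big(g(A,B)-\eta s\ln w(B)\big)\quad\text{and}\quad R\,\big(g(A,B)-\eta\ln w(A)\big).$$
For small $\eta$, their minimisers are the members of $\Sigma$ with largest $w(B)$ and with largest $w(A)$, respectively. These two sets are disjoint because $s$ is a breakpoint. There is a constant $g_0>0$ such that every edge $e$ of $T$ costs either 0 or at least $t_eg_0$. The biclique on a hub of zero cost is its *label*.

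**Costs of wires.** Let $J(x,y)$ be the least cost of a wire, excluding its hubs, when these have labels $x$ and $y$. Adjacent edges of zero cost carry the same biclique. So a wire costs at least $g_0$ unless $x=y$ and all its edges carry $x$.

On the other hand, $J(x,y)\le C_1$ for a constant independent of $R$. To see this, let $x=(A,B)$ and $y=(A',B')$. There is a walk of length $2h$ in $H$ from $B$ to $B'$. Place its colours, as singletons, on consecutive nodes in the middle of the wire, starting on side 2. Use $x$ before them and $y$ after them. Only $2h+2$ edges can have positive cost, and each has multiplicity at most $t_0$.

Let $D(x,y)$ be the shortest path distance in $\Sigma$ with arc lengths $J$. Suppose all hubs of $\mathcal N_j$ have labels, those of the terminals being $x,y$. Then its least cost is
$$k^jD(x,y).\tag{2}$$
For $j=0$ this holds because a shortest path has fewer than $q$ arcs. For the inductive step, apply the triangle inequality to each strand. Equality is attained by labelling all hubs of $Q$ with $x$.

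Choose $R=O(\nu)$ to be a multiple of $1/\eta$ with $R>t_0$, $R\ge3\nu/\eta$ and $Rg_0>\nu C_1+g_0$. Call a profile *good* if its cost exceeds the minimum by less than $g_0$. The minimum is at most $\nu C_1$, so every hub of a good profile has a label. Moreover, every copy of $\mathcal N_j$ costs less than $k^jD(x,y)+g_0$, where $x,y$ label its terminals. Otherwise, replacing its interior would bring the total cost below the minimum. In particular, a copy with $x=y$ carries $x$ throughout.

**Decoding.** Given a good profile, say that a copy *jumps* if its terminal labels differ. The whole of $T$ jumps, and we start there. Suppose we are at a jumping copy of $\mathcal N_j$, $j\ge1$, with terminal labels $x,y$. Each of its strands contains a jump.

*Case 1: every strand contains exactly one jump.* Then every hub of $Q$ has label $x$ or $y$, and no edge $uv$ has labels $(y,x)$. We stop, and output the independent set
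$$\{u\in Q_1:u\text{ has label }y\}\cup\{v\in Q_2:v\text{ has label }x\}.$$
Each independent set arises from exactly one such labelling of these hubs.

*Case 2: some strand contains at least two jumps.* Move to the first jumping copy in the first such strand. By (2), applied to the other strands, this strand costs less than $k^{j-1}D(x,y)+g_0$. So the $D$-values of its jumps sum to less than $D(x,y)+g_0$. Each is at least $g_0$, and hence each is less than $D(x,y)$.

As $D$ takes fewer than $q^2$ positive values, we reach Case 1 before level 0.

Let $\pi$ be the distribution on good profiles proportional to $e^{-a\cdot\mathrm{cost}}$. We claim that the output under $\pi$ is uniform. Condition on the copy at which we stop, and on the profile outside its interior. The latter determines that we reach this copy. For a given output, the non-jumping subnetworks are forced. What remains is to choose $k$ profiles of $\mathcal N_{j-1}$ with terminal labels $x,y$, subject to a bound on their total cost. These choices and their costs are the same for every output, which proves the claim.

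**Choice of $a$ and $b$.** The number $s$ is a ratio of logarithms of rationals. By Dirichlet's theorem and a search, we can find positive integers $a,b$ of polynomial magnitude with
$$a\ge C\big(|T|+r+\ln(1/\epsilon)\big),\qquad|b-sa|\sum_et_e\le\epsilon,$$
for any desired constant $C$. (First find a sufficiently accurate pair, and then multiply it by the required lower bound.) Replacing $sa$ by $b$ changes each product in (1) by a factor $e^{O(\epsilon)}$. Profiles which are not good have total relative weight $O(2^{h|T|}e^{-ag_0})$. So the profile of a sample from $\mu$ has law within $O(\epsilon)$ of $\pi$.

It remains to check the degrees. Each node is adjacent to exactly one end of a block. If that block has multiplicity $t$ and meets $m$ links, then $3m\le\eta t$. Hence the vertices of the node have degree between $tb$ and $(1+2\eta)tb$ on side 1, and similarly with $a$ for $b$ on side 2. Adjacent nodes refer to the same block or to linked blocks. So every degree ratio is within a factor $(1+2\eta)^2$ of $b/a$. For small $\eta$ and large $C$, we have $G\in\mathcal G(I,r)$. This proves (b). □

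## 3 Rarity of defects

Suppose now that $I$ contains no critical value. By continuity, $M(s)$ consists of the same biclique $(K_1,K_2)$ for all $s\in I$. If $H$ is not bipartite, then $1\in I$ and symmetry gives $K_1=K_2$. Rescale the weights, on each side separately if $H$ is bipartite, so that $w(K_1)=w(K_2)=1$. By compactness there is a $\delta>0$ such that every other biclique satisfies
$$w(A)w(B)^s\le e^{-\delta},\qquad w(A)^{1/s}w(B)\le e^{-\delta}\qquad(s\in I).\tag{3}$$

Fix $\kappa\ge1$ with $I\subseteq[1/\kappa,\kappa]$, and let $G\in\mathcal G(I,r)$ with $r\ge1$. A *defect* of a colouring is a vertex whose colour is not in $K=K_1\cup K_2$. For $P\subseteq U\subseteq V$, let $Z(P,U)$ be the total weight of the colourings whose set of defects contains $P$ and is contained in $U$. Write $N(P)$ for the set of vertices with a neighbour in $P$.

The next lemma localises the ordered form of the entropy argument of [16, 11, 19]. Its error term involves only $U$ and $N(P)$, however large $G$ may be.

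**Lemma 3** *There are constants $\beta,C>0$ such that, for all $P\subseteq U\subseteq V$,*
$$\ln Z(P,U)\le-\beta|N(P)|+C\sum_{v\in U\cup N(P)}\frac1{d_v}.$$

**Proof** We may assume $Z(P,U)>0$. Let $X$ be drawn, proportionally to weight, from the colourings counted by $Z(P,U)$. Order $V$ by independent uniform times $t_v\in[0,1]$. For a given order, with $\mathrm{Ent}$ denoting Shannon entropy, put
$$\phi_v=\mathrm{Ent}(X_v\mid X_u:t_u<t_v)+\mathbf E\ln w(X_v).$$
The chain rule gives $\sum_v\phi_v=\ln Z(P,U)$.

Form a set $Y_v$ by retaining each earlier neighbour $u$ of $v$ independently with probability $d_v/(\kappa d_u)\in[\kappa^{-2},1]$. Let
$$\Phi_v=\sum_{u\in Y_v}\Big(\phi_u+\frac{d_u}{d_v}\phi_v\Big).$$
Given the order, $\kappa\Phi_v/d_v$ has expectation $\sum(\phi_u/d_u+\phi_v/d_v)$, summed over the earlier neighbours $u$. Every edge has one later end, so
$$\ln Z(P,U)=\sum_v\frac{\kappa}{d_v}\,\mathbf E\Phi_v.\tag{4}$$

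Fix the order and $Y=Y_v$. If $Y$ is empty then $\Phi_v=0$. Otherwise put $p=|Y|$ and $m=\sum_{u\in Y}d_u/d_v$. For each possible value $x$ of $X_Y$, let $w(x)$ be the product of its weights, and let $L(x)$ be the set of possible values of $X_v$ given $X_Y=x$. We use the standard inequality $\mathrm{Ent}(\zeta)+\mathbf E\ln f(\zeta)\le\ln\sum_z f(z)$. Since conditioning reduces entropy,
$$\sum_{u\in Y}\phi_u\le\mathrm{Ent}(X_Y)+\mathbf E\ln w(X_Y),\qquad\phi_v\le\mathbf E\ln w(L(X_Y)).$$
A second use of the inequality gives
$$\Phi_v\le\ln\sum_xw(x)\,w(L(x))^m.\tag{5}$$

Group the terms by the set $A$ of colours used by $x$, and let $B$ be the common neighbourhood of $A$. A group contributes at most $w(A)^pw(B)^m$. If $v\in V_2$ then $m/p\in I$, and if $v\in V_1$ then $p/m\in I$. By (3), each group contributes at most 1, and at most $e^{-\delta p}$ if $A\not\subseteq K$. Hence
$$\Phi_v\le h\ \text{ always},\qquad\Phi_v\le h-\delta p\ \text{ if }Y\cap P\ne\emptyset.\tag{6}$$

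Next suppose $v\notin U$, and let $j=|Y\cap U|$. We claim that
$$\Phi_v\le C'j/p.\tag{7}$$
Here $L(x)\subseteq K$, so the terms of (5) without defects sum to at most 1. This deals with $j=0$. By maximality, a colour outside $K$ is non-adjacent to some colour in the opposite side of $(K_1,K_2)$. So the other terms have $w(L(x))\le\theta$, for a constant $\theta\in(0,1)$. With $\Lambda=\max\{2,w(W)\}$, we obtain
$$\Phi_v\le\ln\big(1+\Lambda^j\theta^{p/\kappa}\big).$$
If $j\ge1$ and $\Lambda^j\le\theta^{-p/(2\kappa)}$, this is at most $\theta^{p/(2\kappa)}=O(1/p)$, as required. If $\Lambda^j>\theta^{-p/(2\kappa)}$, then $j/p$ is bounded below, and (7) follows from (6).

We now take expectations. Given $t_v=t$, the neighbours of $v$ belong to $Y_v$ independently, with probabilities in $[t/\kappa^2,t]$. There are three cases.

*Case 1: $v\in N(P)$.* For a fixed neighbour $u\in P$,
$$\mathbf E\big(|Y_v|\,1_{u\in Y_v}\big)\ge\int_0^1\frac t{\kappa^2}\cdot\frac{td_v}{\kappa^2}\,dt=\frac{d_v}{3\kappa^4}.$$
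By (6), $v$ contributes at most $\kappa h/d_v-\beta$ to (4), where $\beta=\delta/(3\kappa^3)$.

*Case 2: $v\in U\setminus N(P)$.* By (6), $v$ contributes at most $\kappa h/d_v$.

*Case 3: $v\notin U\cup N(P)$.* We have $\mathbf E(1+\mathrm{Bin}(d-1,z))^{-1}\le1/(dz)$. So $\mathbf E(1_{u\in Y_v}/|Y_v|)\le\kappa^2/d_v$ for each neighbour $u$, reading $0/0$ as 0. By (7), $v$ contributes at most $C'\kappa^3|N(v)\cap U|/d_v^2$. The sum of these contributions is at most $C'\kappa^5\sum_{u\in U}1/d_u$.

Adding the three cases proves the lemma. □

Join two defects of a colouring if their distance in $G$ is at most 2. A resulting component $S$, together with its colours, is a *polymer* $\gamma$. We write $S=S_\gamma$, and $S_\gamma^+$ for the set of vertices within distance 2 of $S$. Two polymers are *compatible* if their distance is at least 3.

Given the polymers of a colouring, every other vertex $u$ has a *list* $L_u$. This consists of the colours of $K$, on the side of $u$, which are adjacent to the colours of all its defect neighbours. Any choice from these lists is an $H$-colouring. Define
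$$\omega(\gamma)=\prod_{v\in S}w(c(v))\prod_{u\in N(S)\setminus S}w(L_u).$$
Compatible polymers have no common neighbour. Thus, for any pairwise compatible family $\Gamma$, the colourings whose set of polymers is $\Gamma$ have total weight $\prod_{\gamma\in\Gamma}\omega(\gamma)$.

We group polymers by a simple form of the container method of Sapozhenko [20]; compare [15]. Scan $S_\gamma$ in a fixed order, starting with $P=\emptyset$. Add a vertex to $P$ if at least half its neighbours are outside the current $N(P)$. The final $P$ is the *fingerprint* of $\gamma$, and we put $\|\gamma\|=\|P\|=\sum_{u\in P}d_u$.

**Lemma 4** *Let $\alpha=\beta/16$. If $r$ is large enough then, for every vertex $v$,*
$$\sum_{\gamma:\,v\in S_\gamma^+}\omega(\gamma)\,|S_\gamma^+|\,e^{\alpha\|\gamma\|}\le\tfrac14.\tag{8}$$
*Also $|S_\gamma\cup N(S_\gamma)|=O(\|\gamma\|^2)$. The polymers containing $v$ with $\|\gamma\|\le\ell$ number $e^{O(\ell)}$, and can be listed in time $e^{O(\ell)}n^{O(1)}$.*

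**Proof** By construction, $\|P\|/2\le|N(P)|\le\|P\|$, and
$$S_\gamma\subseteq U(P)=\{u:|N(u)\cap N(P)|\ge d_u/2\}.$$
Double counting gives
$$|U(P)|\le\sum_{y\in N(P)}\sum_{u\in N(y)}\frac2{d_u}\le2\kappa|N(P)|.$$
By Lemma 3, for large $r$ the polymers with fingerprint $P$ have total weight at most
$$Z(P,U(P))\le e^{-\beta|N(P)|/2}\le e^{-4\alpha\|P\|}.$$

Every vertex of $S_\gamma$ is within distance 2 of $P$. Hence $P$ is connected in the sixth power $G^6$. The degrees in $S_\gamma$ are at most $\kappa^2\|P\|$, which gives the bound on $|S_\gamma\cup N(S_\gamma)|$. For fixed $j$, the ball $B_j(u)$ of radius $j$ has $O(d_u^j)$ vertices. Since $\|P\|\ge r$, for large $r$ we have $|S_\gamma^+|=O(\|P\|^4)\le e^{\alpha\|P\|}$.

Put $z_u=e^{-2\alpha d_u}$. For (8), it now suffices to prove
$$\sum_P\prod_{u\in P}z_u\le\tfrac14,\tag{9}$$
where $P$ ranges over the sets which are connected in $G^6$ and meet $B_6(v)$. For every vertex $y$ and large $r$,
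$$\sum_{u\in B_6(y)}z_u\le O(d_y^6)\,e^{-2\alpha d_y/\kappa^6}\le\tfrac18.$$
Let $f_k(u)$ be the sum of $\prod_{y\in P}z_y$ over connected sets $P\ni u$ of size at most $k$. Removing $u$ leaves components which each meet $B_6(u)$. By induction on $k$,
$$f_k(u)\le z_u\prod_{y\in B_6(u)}\big(1+f_{k-1}(y)\big)\le z_ue^{1/4}\le2z_u.$$
Summing over $u\in B_6(v)$ proves (9).

Finally, (9) shows that at most $e^{2\alpha\ell}$ of these sets have $\|P\|\le\ell$. We can list them by adding one vertex at a time. For each, we examine the at most $(h+1)^{2\kappa\ell}$ coloured subsets of $U(P)$. □

## 4 Sampling algorithm

We keep the assumptions of section 3, and take $r_0$ large enough for Lemma 4. Given $0<\epsilon<\frac12$, let $\ell=\lceil\alpha^{-1}\ln(4n/\epsilon)\rceil$, and call $\gamma$ *small* if $\|\gamma\|\le\ell$. To *refresh* a vertex which is not a defect is to recolour it from its current list, with probabilities proportional to $w$. The following chain lifts the polymer dynamics of Chen, Galanis, Goldberg, Perkins, Stewart and Vigoda [4] to colourings.

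**The chain $\mathcal M$**

**Step 1:** Pick a uniformly random vertex $v$.

**Step 2:** If $v$ belongs to a small polymer $\gamma$, delete $\gamma$ and refresh $S_\gamma\cup N(S_\gamma)$. If $v$ belongs to any other polymer, do nothing.

**Step 3:** If instead $v$ is not a defect, propose a small polymer $\gamma$ containing $v$ with probability $\omega(\gamma)$, and no polymer with the remaining probability. If there is a proposal compatible with all current polymers, insert it and refresh $N(S_\gamma)\setminus S_\gamma$. Otherwise refresh $v$.

By Lemma 4, the proposal probabilities sum to at most $\frac14$, and a step takes time polynomial in $n/\epsilon$. Let $\Omega'$ be the set of colourings all of whose polymers are small. It includes every colouring which uses only $K$.

**Theorem 5** *Suppose $I$ contains no critical value and $G\in\mathcal G(I,r_0)$. Then $\mathcal M$ is $O(\log^2(n/\epsilon))$-cautious and reversible with respect to $\mu$, and $\mu(\Omega')\ge1-\epsilon/4$. From any state in $\Omega'$, it is within variation distance $\epsilon$ of $\mu$ after $O(n\log(n/\epsilon))$ steps.*

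**Proof** Caution follows from Lemma 4. Suppose $c'$ arises from $c$ by inserting a polymer on $S$. The definition of $\omega$ shows that the transition probabilities from $c$ to $c'$ and back are
$$\frac{|S|}n\prod_{u\in S\cup N(S)}w(c'(u))\qquad\text{and}\qquad\frac{|S|}n\prod_{u\in S\cup N(S)}w(c(u)).$$
These satisfy detailed balance. So does refreshing $v$, since the probability of doing this depends only on $v$ and the polymers.

A polymer $\gamma$ is present with probability at most $\omega(\gamma)$. So (8) gives $\mu(\Omega\setminus\Omega')\le ne^{-\alpha\ell}\le\epsilon/4$. The chain never enters or leaves $\Omega'$, and so $\mu(\cdot\mid\Omega')$ is stationary.

The set $\Gamma$ of polymers is itself a Markov chain. We apply path coupling [2] with the metric $|\Gamma\triangle\Gamma'|$, whose diameter is at most $2n$. Consider $\Gamma$ and $\Gamma\cup\{\gamma\}$, and use the same vertex and proposal in both.

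*Case 1: $v\in S_\gamma$.* The second copy deletes $\gamma$. With probability at least $\frac34$ the first inserts nothing, and the copies meet. Otherwise the distance remains 1.

*Case 2: $v\notin S_\gamma$.* The distance can increase, by 1, only if a polymer $\gamma'$ incompatible with $\gamma$ is proposed. By (8), the total probability of this is at most
$$\frac1n\sum_{u\in S_\gamma}\ \sum_{\gamma':\,u\in S_{\gamma'}^+}|S_{\gamma'}|\,\omega(\gamma')\le\frac{|S_\gamma|}{4n}.$$

The expected distance after one step is therefore at most $1-1/(2n)$. After $\lceil2n\ln(8n/\epsilon)\rceil$ steps, we can couple our chain to a copy started from $\mu(\cdot\mid\Omega')$ so that their polymers agree, except with probability $\epsilon/4$. From then on, use identical choices in both. Any vertex picked in Step 1 agrees ever afterwards. All vertices are picked within a further $\lceil n\ln(4n/\epsilon)\rceil$ steps, except with probability $\epsilon/4$. □

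The chain $\mathcal M$ need not be ergodic on $\Omega$. When single-site dynamics is ergodic, as in the first example of section 1, we can make $\mathcal M$ ergodic by mixing in such moves with very small probability. On the graphs of [5], the resulting chain for that example is exponentially slow from its worst starting state. Yet it comes close to uniform in $O(n\log n)$ steps from a constant colouring in $K$.

**Proof of Theorem 1(a)** Theorem 5 supplies the sampler. For the FPTAS we truncate a recursion by cost, in the manner of [18].

Write $Z(U)=Z(\emptyset,U)$ and, for $v\in U$, let $\rho(U,v)=Z(U\setminus\{v\})/Z(U)$. Since $Z(\emptyset)=1$, the number $1/Z$ is a product of $n$ such ratios. Splitting according to the polymer which contains $v$ gives
$$\rho(U,v)=\Bigg(1+\sum_{\gamma:\,v\in S_\gamma\subseteq U}\omega(\gamma)\,\frac{Z(U\setminus S_\gamma^+)}{Z(U\setminus\{v\})}\Bigg)^{-1}.$$
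Each quotient on the right is a telescoping product of at most $|S_\gamma^+|$ further ratios $\rho$. By (8), every ratio lies in $[\frac45,1]$.

For an integer $k\ge0$, define $\rho_k$ by the same formula, keeping only polymers with $\|\gamma\|\le k$ and using $\rho_{k-\|\gamma\|}$ for their factors. All these numbers lie in $(0,1]$. By induction and (8),
$$|\rho_k-\rho|\le\sum_{\|\gamma\|\le k}\omega(\gamma)|S_\gamma^+|e^{-\alpha(k-\|\gamma\|)}+\sum_{\|\gamma\|>k}\omega(\gamma)\le e^{-\alpha k},$$
where both sums are over polymers containing $v$. Thus the ratios $\rho_\ell$ give $Z$ to relative error $\epsilon$.

By Lemma 4 and its proof, the number $F(k)$ of recursive calls satisfies
$$F(k)\le1+\sum_{j=1}^ke^{O(j)}F(k-j).$$
Hence $F(\ell)=e^{O(\ell)}=(n/\epsilon)^{O(1)}$. □

At a critical value, by contrast, slow mixing affects almost every starting state.

**Theorem 6** *Suppose $I$ contains a critical value. Then there are constants $\xi,p>0$ and $\zeta>1$ such that, for every $r$, infinitely many $G\in\mathcal G(I,r)$ have the following property. Any $\xi n$-cautious chain with stationary distribution $\mu$ stays at variation distance at least $p$ from $\mu$ for $\zeta^n$ steps, from all starting states outside a set of measure at most $2\zeta^{-n}$.*

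**Proof** Let $s\in I$ be critical. Take $G=K_{a,b}$, with $a$ large, $|b-sa|\le1$ and $b/a\in I$. The colourings whose two sides take values in a biclique $(A,B)$ have total weight $w(A)^aw(B)^b$. These weights are within constant factors of each other on $M(s)$, and are exponentially smaller elsewhere.

For $(A,B)\in M(s)$, let $\Omega_{A,B}$ consist of the colourings which use each colour of $A$ more than $\xi n$ times on the first side, and each colour of $B$ more than $\xi n$ times on the second. By maximality, they use no other colours on those sides. So distinct sets $\Omega_{A,B}$ are at Hamming distance greater than $\xi n$. For suitable $\xi,p,\zeta$, the Chernoff bound shows that each has measure at least $2p$, and that the complement $\Omega_0$ of their union has measure at most $\zeta^{-3n}$.

A stationary chain visits $\Omega_0$ by time $\zeta^n$ with probability at most $2\zeta^{-2n}$. By Markov's inequality, this probability is at most $\zeta^{-n}$ from all starting states outside a set of measure at most $2\zeta^{-n}$. Until it visits $\Omega_0$, a $\xi n$-cautious chain remains in one set $\Omega_{A,B}$, and so misses another of measure at least $2p$. □

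Theorems 5 and 6 cover every $H$, $w$ and $I$, but Theorem 1 does not. Apart from (c), it leaves open breakpoints at the ends of $I$, and ties between bicliques with equal side weights, as in the symmetric Widom–Rowlinson model on regular graphs. We also do not know whether (b) and (c) hold in general for bounded degrees. Finally, when $H$ is dismantlable and $I$ has no critical value, does ordinary Glauber dynamics converge in polynomial time from a colouring which uses only $K$?

## References

[1] G. Brightwell and P. Winkler, Gibbs measures and dismantlable graphs, *Journal of Combinatorial Theory B* **78** (2000).

[2] R. Bubley and M. Dyer, Path coupling: a technique for proving rapid mixing in Markov chains, in *FOCS*, 1997.

[3] S. Cannon and W. Perkins, Counting independent sets in unbalanced bipartite graphs, in *SODA*, 2020.

[4] Z. Chen, A. Galanis, L. A. Goldberg, W. Perkins, J. Stewart and E. Vigoda, Fast algorithms at low temperatures via Markov chains, *Random Structures and Algorithms* **58** (2021).

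[5] C. Cooper, M. Dyer and A. Frieze, On Markov chains for randomly $H$-colouring a graph, *Journal of Algorithms* **39** (2001).

[6] M. Dyer, L. A. Goldberg, C. Greenhill and M. Jerrum, The relative complexity of approximate counting problems, *Algorithmica* **38** (2003).

[7] M. Dyer, M. Jerrum and E. Vigoda, Rapidly mixing Markov chains for dismantleable constraint graphs, in *RANDOM*, 2002.

[8] J. Engbers and D. Galvin, $H$-colouring bipartite graphs, *Journal of Combinatorial Theory B* **102** (2012).

[9] A. Galanis, L. A. Goldberg and M. Jerrum, Approximately counting $H$-colourings is #BIS-hard, *SIAM Journal on Computing* **45** (2016).

[10] A. Galanis, L. A. Goldberg and J. Stewart, Fast algorithms for general spin systems on bipartite expanders, *ACM Transactions on Computation Theory* **13** (2021).

[11] D. Galvin and P. Tetali, On weighted graph homomorphisms, in *Graphs, Morphisms and Statistical Physics*, AMS, 2004.

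[12] L. A. Goldberg, S. Kelk and M. Paterson, The complexity of choosing an $H$-colouring (nearly) uniformly at random, *SIAM Journal on Computing* **33** (2004).

[13] T. Helmuth, W. Perkins and G. Regts, Algorithmic Pirogov–Sinai theory, *Probability Theory and Related Fields* **176** (2020).

[14] M. Jenssen, P. Keevash and W. Perkins, Algorithms for #BIS-hard problems on expander graphs, *SIAM Journal on Computing* **49** (2020).

[15] M. Jenssen, W. Perkins and A. Potukuchi, Approximately counting independent sets in bipartite graphs via graph containers, *Random Structures and Algorithms* **63** (2023).

[16] J. Kahn, An entropy approach to the hard-core model on bipartite graphs, *Combinatorics, Probability and Computing* **10** (2001).

[17] M. Jerrum, L. Valiant and V. Vazirani, Random generation of combinatorial structures from a uniform distribution, *Theoretical Computer Science* **43** (1986).

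[18] L. Li, P. Lu and Y. Yin, Correlation decay up to uniqueness in spin systems, in *SODA*, 2013.

[19] M. Madiman and P. Tetali, Information inequalities for joint distributions, with interpretations and applications, *IEEE Transactions on Information Theory* **56** (2010).

[20] A. A. Sapozhenko, On the number of connected subsets with given cardinality of the boundary in bipartite graphs, *Metody Diskretnogo Analiza* **45** (1987).

[21] A. Sly, Computational transition at the uniqueness threshold, in *FOCS*, 2010.
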